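\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,bm,cite}
\DeclareMathOperator{\dist}{dist}

\title{A Short Proof of the Parametric Structure of Optimal Persistent
Monitoring of Isolated Targets on a Line}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study agents of bounded speed that move on a line segment to minimize the
average uncertainty of finitely many fixed targets. Zhou, Yu, Andersson and
Cassandras stated that this problem reduces to choosing finitely many
switching points and dwelling times. For isolated targets, we give a short
proof that an optimal trajectory of this form exists. The proof applies one
projection formula on a fixed time grid and needs neither costates nor a
decomposition into target visits. It covers unequal sensing ranges and the
constraint that agents do not cross. For arbitrary target locations, it gives
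the same structure outside the clusters of non-isolated targets. Isolation
cannot be dropped from the exact reduction: we solve a two-agent instance in
which optimality forces one agent to use intermediate speeds throughout.
\end{abstract}

\section{Introduction}

In \emph{persistent monitoring}, a team of mobile sensors is responsible for
more locations than it can observe at once. Uncertainty accumulates wherever
no sensor is present, so the agents must decide where to go and how long to
stay. An optimal control model for monitoring a line segment was developed in
\cite{CLD}. Zhou, Yu, Andersson and Cassandras \cite{ZYAC} adapted it to a
finite set of targets (see \cite{ZYACj} for the journal version; statement
numbers below refer to \cite{ZYAC}). Their main result is that optimal agents
alternate finitely often between full speed and rest. The problem then becomes
parametric and can be treated by gradient methods.

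The argument in \cite{ZYAC} uses the Minimum Principle, costate jump
conditions and an assumption excluding simultaneous events. Within sensing
range, it analyzes singular arcs only at \emph{isolated} targets, those more
than twice the largest sensing range from all others. Simpler proofs are known
when all targets are isolated. Pinto, Andersson, Hendrickx and Cassandras
\cite{Pinto1,Pinto2}, working with a Kalman filtering cost, improve any
trajectory by making each agent approach the target it is visiting at full
speed, wait there, and leave as late as possible. They leave the non-isolated
case open \cite{Pinto1}. The closest work is that of Hall, Andersson and
Cassandras \cite{HAC}, who use this replacement for the cost of \cite{ZYAC},
with moving targets and no constraint on crossing. They compute arrival and
departure times in two cases, extract a sequence of visits through hitting
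times, and obtain an optimum by constructing a compact parameter space with a
continuous map into the controls.

We keep the idea, present in all of \cite{ZYAC,Pinto1,Pinto2,HAC}, that moving
closer to a sensed target does no harm. The simplification comes from two
observations. First, visits need not be identified, because a uniform time
grid works for every trajectory. Second, the replacement is a projection onto
an interval. It therefore needs no switching times, it respects the speed
bound automatically, and on a common grid it preserves the order of the
agents. The same formula keeps the agents between the outermost targets once
they get there. Existence of an optimum follows from the Arzel\`a--Ascoli
theorem. We treat fixed targets only, as \cite{ZYAC} does.

Read literally, the statement in \cite{ZYAC} concerns every optimal trajectory
and arbitrary target locations. In that form it is false, and our statement
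differs from it in three ways, each justified by a counterexample.
\begin{itemize}
\item The exact reduction is proved for isolated targets. For other layouts,
we prove the same structure outside clusters of nearby targets, and show that
parametric trajectories approach the optimal cost.
\item The structure holds for \emph{some} optimal trajectory. Every other
optimum agrees with a structured one whenever the agent senses a target of
positive uncertainty that no other agent occupies.
\item We do not assert that agents never touch \cite[Prop.~3]{ZYAC}. Contact
can be unavoidable, and the reduction does not require excluding it.
\end{itemize}

Section II recalls the model. Section III proves the reduction, Theorem~1, and
two complements. Section IV contains the counterexamples, and Section V
concludes.

\section{Persistent Monitoring Problem Formulation}

We use the model of \cite{ZYAC}. Targets lie at $x_1<\dots<x_M$ in $(0,L)$.
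Agents $j=1,\dots,N$ have positions $s_j(t)\in[0,L]$, with $s_j(0)$ given, and
obey $\dot s_j=u_j$ with $|u_j|\le1$. Equivalently, each $s_j$ is
$1$-Lipschitz on $[0,T]$. If the agents start in order, one may also impose
\begin{equation}
s_1(t)\le s_2(t)\le\dots\le s_N(t),\qquad t\in[0,T].\label{eq:order}
\end{equation}
A trajectory $\mathbf s=(s_1,\dots,s_N)$ meeting these requirements is
\emph{feasible}. Unless stated otherwise, results hold both with and without
\eqref{eq:order}.

Agent $j$ has sensing range $r_j>0$. The individual and joint detection
probabilities for target $i$ are
\begin{align}
p_{ij}(s_j)&=\max\{1-|s_j-x_i|/r_j,\,0\},\\
P_i(\mathbf s)&=1-\prod_{j=1}^N\big[1-p_{ij}(s_j)\big].\label{eq:joint}
\end{align}
We say that agent $j$ \emph{senses} target $i$ when $p_{ij}(s_j)>0$. Given
rates $B_i>A_i>0$, put $f_i(t)=A_i-B_iP_i(\mathbf s(t))$. The uncertainty
$R_i\ge0$ is absolutely continuous, has a given initial value, and satisfies
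almost everywhere
\begin{equation}
\dot R_i(t)=
\begin{cases}
0 & \text{if } R_i(t)=0 \text{ and } f_i(t)\le0,\\
f_i(t) & \text{otherwise.}
\end{cases}\label{eq:dyn}
\end{equation}
Problem \textbf{P1} is to minimize, over feasible trajectories,
\begin{equation}
J(\mathbf s)=\frac1T\int_0^T\sum_{i=1}^M R_i(t)\,dt .
\end{equation}

\section{Optimal Control Solution}

We will take an optimal trajectory and move each agent toward the targets it
senses. Say that $\tilde{\mathbf s}$ \emph{dominates} $\mathbf s$ if
$\tilde s_j(t)$ lies between $s_j(t)$ and $x_i$, endpoints included, whenever
$p_{ij}(s_j(t))>0$. Passing to a dominating trajectory decreases no $p_{ij}$,
and domination is transitive.

\textbf{Lemma 1}: \textbf{P1} has an optimal trajectory. If
$\tilde{\mathbf s}$ dominates $\mathbf s$, then $\tilde R_i(t)\le R_i(t)$ for
all $i$ and $t$.

\textbf{Proof}. The solution of \eqref{eq:dyn} is given by the classical
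reflection formula \cite{Sko},
\begin{equation}
R_i(t)=\max\Big\{R_i(0)+\int_0^t f_i,\ \max_{0\le\tau\le t}\int_\tau^t
f_i\Big\}.\label{eq:refl}
\end{equation}
Indeed, $\dot R_i\ge f_i$ and $R_i\ge0$ show that $R_i(t)$ is at least each
term. Equality holds when $\tau$ is the last zero of $R_i$ in $[0,t]$, or for
the first term if there is no zero. Domination does not increase $f_i$, so it
does not increase $R_i$. Formula \eqref{eq:refl} also gives
\begin{equation}
|J(\mathbf s)-J(\mathbf s')|\le\kappa\max_{j,t}|s_j(t)-s_j'(t)|,
\label{eq:lip}
\end{equation}
where $\kappa=\frac T2\sum_{i,j}B_i/r_j$. The feasible set is nonempty, and it
is compact in the uniform norm by the Arzel\`a--Ascoli theorem. Hence $J$
attains its minimum. $\blacksquare$

For $c\le d$, write $[y]_c^d=\min\{\max\{y,c\},d\}$ for the projection of $y$
onto $[c,d]$. Our only construction is
\begin{equation}
\boxed{\ \tilde s=\big[\,[s]_c^d\,\big]_\ell^h\ },\qquad
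\text{where }\ell\le s\le h.\label{eq:proj}
\end{equation}
Here $[c,d]$ is where the agent would like to be, and $[\ell(t),h(t)]$ is
where it can be at time $t$. We use four properties.
\begin{itemize}
\item[(a)] If $s,\ell,h$ are $1$-Lipschitz in time, so is $\tilde s$.
\item[(b)] $\tilde s$ is nondecreasing in each of $s,c,d,\ell,h$.
\item[(c)] $\tilde s$ lies between $s$ and each point of $[c,d]$.
\item[(d)] $\tilde s=\ell$ if $\ell>d$, $\tilde s=h$ if $h<c$, and
$\tilde s\in[c,d]$ otherwise.
\end{itemize}
Properties (a) and (b) hold for any composition of maxima and minima, and (d)
is read off from the definition. For (c), a projection of $y$ lies between $y$
and each point of the interval. Thus $\tilde s$ lies between $[s]_c^d$ and
$s\in[\ell,h]$, while $[s]_c^d$ lies between $s$ and each point of $[c,d]$.

We first use \eqref{eq:proj} to remove excursions beyond the outermost
targets. A trajectory is \emph{confined} if, for all $j$ and $t$,
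\begin{equation}
\min\{x_1,s_j(0)+t\}\le s_j(t)\le\max\{x_M,s_j(0)-t\}.\label{eq:conf}
\end{equation}
An agent starting in $[x_1,x_M]$ then never leaves it. An agent starting
outside heads for it at full speed and stays in it after arrival.

\textbf{Proposition 1}: Every feasible trajectory is dominated by a feasible
confined one.

\textbf{Proof}. Apply \eqref{eq:proj} to each $s_j$ with $[c,d]=[x_1,x_M]$,
$\ell=s_j(0)-t$ and $h=s_j(0)+t$. Initial positions are unchanged. Feasibility
follows from (a)--(c), domination from (c), and \eqref{eq:conf} from (d).
$\blacksquare$

Next, let $r=\max_j r_j$ and split the list of targets at every gap larger
than $2r$. The closed interval spanned by each group is called a
\emph{cluster}. A target is \emph{isolated} exactly when its cluster is a
single point. Let $2r+\delta$ be the smallest distance between two clusters,
so that $\delta>0$; if there is only one cluster, put $\delta=T$. Divide
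$[0,T]$ into
\begin{equation}
K=\lceil T/\delta\rceil
\end{equation}
equal \emph{slots}. A \emph{run} is a time interval on which $u_j\equiv1$ or
$u_j\equiv-1$. A trajectory is \emph{regular} if each agent's motion in each
slot consists of a run, a stay within one cluster, and another run, any of
which may be absent.

\textbf{Proposition 2}: Every feasible confined trajectory is dominated by a
feasible one that is confined and regular.

\textbf{Proof}. Fix an agent $j$ and a slot $[\alpha,\beta]$. Let
$a=s_j(\alpha)$, $b=s_j(\beta)$ and $m=(a+b)/2$. Let $[c,d]$ be the cluster
nearest to $m$, taking the left one in a tie, and put
\begin{equation}
\begin{aligned}
\ell(t)&=\max\{a-(t-\alpha),\ b-(\beta-t)\},\\
h(t)&=\min\{a+(t-\alpha),\ b+(\beta-t)\}.
\end{aligned}\label{eq:env}
\end{equation}
These are the McShane--Whitney extensions \cite{McS} of the two endpoint
values. The speed bound gives $\ell\le s_j\le h$, with equality at $\alpha$
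and $\beta$. Define $\tilde s_j$ by \eqref{eq:proj}, and do so for all agents
and slots.

\emph{Feasibility.} Positions at the ends of slots are unchanged, so by (a)
the pieces form a $1$-Lipschitz path. It satisfies \eqref{eq:conf} and stays
in $[0,L]$ by (c). Each of $c,d,\ell,h$ is nondecreasing in $a$ and $b$, so
\eqref{eq:order} is preserved by (b).

\emph{Domination.} Since $[c,d]$ is the nearest cluster, all others are at
distance at least $r+\delta/2$ from $m$. During the slot,
\[
|s_j(t)-m|\le\tfrac12\big(|s_j(t)-a|+|s_j(t)-b|\big)
\le\tfrac{\beta-\alpha}2\le\tfrac\delta2 .
\]
Hence every target sensed along $s_j$ lies in $[c,d]$, and (c) applies.

\emph{Regularity.} By (d), $\tilde s_j$ is outside $[c,d]$ only where it
equals $\ell>d$ or $h<c$. The graph of $\ell$ is V-shaped, so the set
$\{\ell>d\}$ consists of a run starting at $\alpha$, present only if $a>d$,
and a run ending at $\beta$, present only if $b>d$. The same holds for
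$\{h<c\}$, with the conditions $a<c$ and $b<c$. This leaves at most one run at
each end of the slot. $\blacksquare$

We can now state the reduction. A path has \emph{switching points}
$\theta_{j1},\dots,\theta_{j\Gamma}$ and \emph{dwelling times}
$\omega_{j1},\dots,\omega_{j\Gamma}\ge0$ if it travels at full speed to each
$\theta_{jl}$ in turn and rests there for time $\omega_{jl}$. Consecutive
points may coincide.

\textbf{Theorem 1}: For any target locations, \textbf{P1} has an optimal
trajectory that is confined and regular. If all targets are isolated, then on
this trajectory each agent is described by $\Gamma=2K$ switching points and
dwelling times, and rests only at targets. In that case $u_j\in\{-1,0,1\}$,
and \textbf{P1} is solved by minimizing $J(\bm\theta,\bm\omega)$ over the
parameters that give feasible trajectories.

\textbf{Proof}. Apply Propositions 1 and 2 to an optimal trajectory. The
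result is optimal by Lemma~1. If all targets are isolated, a stay within a
cluster is a rest at a target. Take the positions at the ends of the at most
$2K$ runs as switching points, with an absent run counted as one of length
zero. $\blacksquare$

This completes the proof of the main result. For isolated targets,
$[s_j]_c^d$ is constant on each slot, so the trajectory is even determined by
the $NK$ agent positions at the ends of slots. The description in
\cite[Lemma~2]{HAC} uses $5NK$ parameters.

The first assertion of Theorem~1 also gives the local properties of
\cite{ZYAC}, for this optimal trajectory, when only some targets are isolated.
Confinement corresponds to \cite[Prop.~1]{ZYAC}. An agent sensing an isolated
target either moves at full speed or rests exactly on it, as in
\cite[Lemma~2, Prop.~2]{ZYAC}. Every point of a cluster is within $r$ of a
target, so with equal ranges no agent rests beyond its range of all targets,
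as in \cite[Lemma~1]{ZYAC}. If \eqref{eq:order} is not imposed, this last
property extends to unequal ranges: apply the construction of Proposition~2 to
each agent separately, with clusters and slots defined from $r_j$.

We next ask how far an arbitrary optimum can differ from a regular one. Call
agent $j$ \emph{effective} at time $t$ if it senses a target $i$ such that
$R_i(t)>0$ and no other agent is at $x_i$. The proof of
\cite[Lemma~2]{ZYAC} uses the same two conditions.

\textbf{Proposition 3}: For every optimal $\mathbf s^*$ there is a confined
regular optimal $\tilde{\mathbf s}$ with the same uncertainty functions, such
that $s_j^*(t)=\tilde s_j(t)$ whenever agent $j$ is effective along
$\mathbf s^*$.

\textbf{Proof}. Obtain $\tilde{\mathbf s}$ from Propositions 1 and 2. We have
$\tilde R_i\le R_i^*$ and the costs are equal, so $\tilde R_i=R_i^*$ by
continuity. By \eqref{eq:dyn} and continuity again,
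$P_i(\tilde{\mathbf s}(t))=P_i(\mathbf s^*(t))$ wherever $R_i^*(t)>0$. Let
agent $j$ be effective at $t$ through target $i$. If $s_j^*(t)=x_i$,
domination gives $\tilde s_j(t)=x_i$. Otherwise, all factors in
\eqref{eq:joint} are positive at $\mathbf s^*(t)$. None increases and their
product is unchanged, so each is unchanged. Since $p_{ij}$ is strictly
monotone between $s_j^*(t)$ and $x_i$, we get $\tilde s_j(t)=s_j^*(t)$.
$\blacksquare$

Finally, the parametric problem approximates \textbf{P1} even without
isolation.

\textbf{Proposition 4}: For any target locations and any integer $n\ge1$, some
feasible trajectory with $2n$ switching points per agent has cost at most
$\min J+\kappa T/n$.

\textbf{Proof}. Take an optimal $\mathbf s$ and $n$ equal slots. On each slot,
replace $s_j$ by $\max\{\ell,0\}$, with $\ell$ as in \eqref{eq:env}. The new
path lies in $[0,s_j]$, has the same endpoints, and consists of at most two
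runs and one rest. Order is preserved because $\ell$ is nondecreasing in $a$
and $b$. Since $\ell\ge m-T/(2n)$ and $s_j\le m+T/(2n)$, positions change by
at most $T/n$. Now use \eqref{eq:lip}. $\blacksquare$

\section{Examples}

Three exactly solvable instances explain the qualifications in Section III. In
all of them $T=1$, $L=30$, $x_1=1$, $x_2=10$, $R_2(0)=0$, and $R_i(0)=1$ for
$i\ne2$. Unspecified rates are $(A_i,B_i)=(1,2)$. No agent can sense target~1
within the horizon. Each instance has $M>N$, and on optimal trajectories each
$R_i$ is either always zero or always positive. Thus the standing assumptions
of \cite{ZYAC}, including its Assumption~1, are met.

\textbf{Example 1} (the exact reduction fails without isolation). Take two
agents with $r_1=r_2=4$ and $\mathbf s(0)=(7,11)$. Let $x_3=14$,
$(A_2,B_2)=(13,16)$ and $(A_3,B_3)=(3,4)$. Put $v=10-s_1$ and $y=s_2-10$.
Every feasible trajectory has $3-t\le v\le4$ and $0\le y\le2$. Hence
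\eqref{eq:order} holds automatically, only agent~2 can sense target~3, and
\begin{equation}
f_2=vy-3,\qquad f_3=3-y>0 .
\end{equation}
Consider the feasible trajectory
\begin{equation}
v^*(t)=3-t,\qquad y^*(t)=\frac3{3-t},
\end{equation}
for which $R_2^*\equiv0$. On any feasible trajectory,
$\dot R_2\ge f_2\ge(3-t)(y-y^*)$. Dividing by $3-t$ and integrating by parts,
\[
\int_0^t(y-y^*)\le\frac{R_2(t)}{3-t}
-\int_0^t\frac{R_2(\tau)}{(3-\tau)^2}\,d\tau\le\frac{R_2(t)}2 .
\]
The left side equals $R_3^*(t)-R_3(t)$. Therefore
\begin{equation}
R_2(t)+R_3(t)\ge R_3^*(t)+\tfrac12R_2(t).\label{eq:cert}
\end{equation}
Integrating shows that the starred trajectory is optimal and that every
optimum has $R_2\equiv0$. For an optimum, $R_3\ge R_3^*$ then holds with equal
integrals, so $R_3\equiv R_3^*$ and $y\equiv y^*$. Thus on \emph{every}
optimal trajectory
\[
u_2(t)=\frac3{(3-t)^2}\in\Big[\frac13,\frac34\Big].
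\]
No choice of switching points and dwelling times is optimal. Agent~2 leaves
target~2 exactly as fast as the approach of agent~1 allows. This happens on a
boundary arc $R_2=0$, where the interior-arc analysis of \cite{ZYAC} does not
apply.

\textbf{Example 2} (contact can be forced). Impose \eqref{eq:order} on three
agents with ranges $(8,\frac12,4)$ and $\mathbf s(0)=(11.5,12,12.5)$. Let
$x_3=18$, $x_4=29$, $(A_2,B_2)=(28,32)$ and $(A_3,B_3)=(3,8)$. Within the
horizon, target~4 cannot be sensed, agent~2 senses nothing, and agent~3 senses
only target~2. Put $y=s_1-10$ and $v=s_3-10$. Then $0<y\le v$, $y\le\frac52$,
and
\[
f_2=vy-4,\qquad f_3=3-y>0 .
\]
The trajectory $y^*=\min\{\frac32+t,2\}$, $v^*=4-y^*$, $s_2^*\equiv12$ is
feasible and has $R_2^*\equiv0$. On any feasible trajectory, $y\le y^*$ for
$t\le\frac12$, while for $t\ge\frac12$
\[
\dot R_2\ge y^2-4\ge4(y-2)=4(y-y^*).
\]
Hence $\int_0^t(y-y^*)\le R_2(t)/4$, and \eqref{eq:cert} holds again. As
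before, every optimum has $R_2\equiv0$ and $y\equiv y^*$. On $[\frac12,1]$
this gives $0\ge f_2=2v-4$, so $v=y=2$. All three agents therefore rest at the
point $12$ during this interval, and agent~2 is beyond its range of every
target. This contradicts both \cite[Prop.~3]{ZYAC} and, for unequal ranges
under \eqref{eq:order}, \cite[Lemma~1]{ZYAC}.

\textbf{Example 3} (not every optimum is regular). Take only targets 1 and 2,
and one agent with $r_1=4$ and $s_1(0)=10$. Both targets are isolated. Every
feasible trajectory has $P_2\ge\frac34$, hence $R_2\equiv0$, and is therefore
optimal. This includes trajectories that leave $[x_1,x_2]$ or reverse direction
infinitely often. So the restriction to effective agents cannot be removed
from Proposition~3.

\section{Conclusion}

For isolated targets on a line, the existence of an optimal trajectory given
by switching points and dwelling times follows from one projection formula,
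with or without the no-crossing constraint. For non-isolated targets, this
structure persists outside clusters and the parametric cost converges to the
optimal cost, but the exact reduction fails already with two agents. We have
not settled whether it holds for a single agent and non-isolated targets, or
whether contact can always be avoided when the ranges are equal or the targets
are isolated.

\end{document}
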